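# The cost of an unknown Pauli frame for graph states distributed over quantum networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bell sampling characterizes a noisy graph state shared by $n$ network nodes with a number of copies independent of $n$, provided that a known element of the graph basis dominates the state. In this work, we ask what it costs to find out which element that is. For qudits of odd prime dimension, three copies are known to suffice. We prove that for qubits no constant does. For almost all graphs, nodes that measure $N$ copies by local operations and classical communication, $m$ copies at a time, identify a random graph-basis element with probability at most $2^{-n+30N\sqrt{2^m n\log_2 n}}$. Hence $\Omega(\sqrt{n/\log n})$ copies are necessary for every fixed $m$, and $(1-o(1))\log_2 n$ are necessary even with unlimited local quantum memory. Conversely, for almost all graphs, a phase-corrected Bell measurement estimates the graph diagonal of an arbitrary state to fixed accuracy from $\mathcal O(\sqrt n\log n)$ copies in polynomial time. For nodes that hold two copies, removing the fidelity promise thus raises the sample complexity from a constant to $\sqrt n$, up to logarithmic factors.

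## I. Introduction

A quantum network must be able to check the entanglement that it delivers, preferably using only local operations and classical communication (LOCC). For graph states [1], much of the relevant information lies in the diagonal of the delivered state in the graph basis. Its entries $a_b$ are the probabilities of the error syndromes $b\in\{0,1\}^n$.

Wang *et al.* [2] proposed to estimate this diagonal by Bell sampling [3] at every node. Their protocol, Bell Sampling for Quantum Networks (BSQN), reaches $\ell_2$ error $\varepsilon$ with $\mathcal O(n/\varepsilon^4)$ copies when the fidelity exceeds $1/2$. Moreno, Elkouss and Soeda [4] improved this to $\Theta(1/\varepsilon^2)$ when the fidelity exceeds $1/2$ by a constant, and left lower fidelities open. The promise is needed because Bell sampling reveals only the magnitudes of the stabilizer expectation values. Theorem 1 of Ref. [2] supplies their signs: if $a_b>1/2$ for some $b$, then $b$ determines all of them.

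That theorem does not tell the nodes what $b$ is. A systematic error, or a lost record of Pauli corrections, can leave a nearly pure graph state in an unknown Pauli frame. How many copies do the nodes need to recover the frame? One might hope that measuring a few more copies jointly at each node would expose the signs that Bell sampling misses.

This is a problem of multicopy state discrimination, a subject that goes back to Bennett *et al.* [5]. Any $L$ orthogonal pure states can be distinguished by LOCC from $L-1$ copies [6], and some two-qubit bases need three copies if these are measured one after another [7]. The closest work to ours is that of Li, Wang and Zheng [8]. They showed that in odd prime dimension, *every* stabilizer basis can be read from at most three copies by collective local measurements, although separately measured copies may have to number $\Omega(\sqrt{n/\log n})$. They also found bases outside the stabilizer formalism that need about $\sqrt n$ collectively measured copies. These results do not cover qubit stabilizer bases.

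For qubit graph states, the known lower bounds concern separately measured copies. Local distinguishability is limited by geometric entanglement [9, 10], which is nearly maximal for random graphs [11]. For such graphs, $\Theta(\sqrt n)$ single-copy Pauli settings are necessary and sufficient to determine the syndrome [12] (see also Ref. [13]), with sufficiency proved nonconstructively. The entanglement argument, which also underlies the lower bounds of Ref. [8], fails once a node can measure two copies together. Two copies of any graph state have squared overlap $2^{-n}$ with a product of local Bell states, and this makes the resulting bound trivial.

In this work, we show that qubit graph bases nevertheless remain hard under collective local measurements. For almost all graphs, any fixed number of copies reveals only $\mathcal O(\sqrt{n\log n})$ of the $n$ bits of $b$, even to an arbitrary separable measurement. The three-copy theorem of Ref. [8] therefore has no qubit analogue, whatever constant replaces three. We complement this with an explicit two-copy protocol that needs no promise. It is optimal in $n$, up to logarithmic factors, among protocols that measure boundedly many copies at a time.

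Section II fixes the notation and the measurement model. Section III states the protocol and the bounds, Section IV explains the obstruction behind the lower bounds, and Section V lists open questions. The proofs are in the appendices.

## II. Preliminaries

Logarithms are to base two. Fractions of graphs refer to the labelled simple graphs on $[n]=\{1,\dots,n\}$. The graph is always known to the nodes.

### A. Graph states

Let $G$ have adjacency matrix $A$ over $\mathbb F_2$, and put $q(x)=\sum_{u<v}A_{uv}x_ux_v$. Then $q(x+y)=q(x)+q(y)+y\cdot Ax$.

**Definition 1 (Graph basis).** For a label $b\in\mathbb F_2^n$, let
$$
|\Phi_b\rangle=2^{-n/2}\sum_{x\in\mathbb F_2^n}(-1)^{q(x)+b\cdot x}|x\rangle .
$$
The graph diagonal of a state $\rho$ is the vector $\mathbf a$ with entries $a_b=\langle\Phi_b|\rho|\Phi_b\rangle$.

The stabilizer generator $S_v=X_v\prod_u Z_u^{A_{uv}}$ has eigenvalue $(-1)^{b_v}$ on $|\Phi_b\rangle$. Node $v$ holds qubit $v$ of every copy.

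### B. Bell sampling

Given two copies, let each node apply a CNOT from its first qubit to its second, and then a Hadamard gate to its first. By the identity for $q$ above,
$$
|\Phi_b\rangle^{\otimes2}\longmapsto 2^{-n/2}\sum_x(-1)^{q(x)+b\cdot x}\,|Ax\rangle|x\rangle . \tag{1}
$$
Bell sampling measures this state in the computational basis. The distribution of its outcome does not depend on $b$.

### C. Local measurements

A measurement on $k$ copies is *separable* if each effect is a nonnegative combination of projectors onto product vectors $\phi_1\otimes\dots\otimes\phi_n$. Here $\phi_v$ is an arbitrary vector on the $k$ qubits of node $v$. Every LOCC measurement is separable, regardless of the number of rounds.

**Definition 2 ($(N,m)$-protocol).** An $(N,m)$-protocol consumes at most $N$ copies in successive batches of at most $m$ copies. Each batch undergoes a separable measurement, and only classical data pass between batches. The size of a batch and its measurement may depend arbitrarily on $G$ and on earlier outcomes.

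BSQN has $m=2$. The case $m=N$ includes all LOCC protocols with unlimited local quantum memory.

## III. Estimating graph states without a fidelity promise

### A. Reading out the label

The label survives in the phases of Eq. (1), where it is masked by $q(x)$. Our protocol cancels this mask on one block of nodes at a time. Call $J\subseteq[n]\setminus T$ a *helper set* for $T\subseteq[n]$ if
$$
\sum_{w\in J}A_{wu}A_{wv}=A_{uv}\pmod 2\qquad\text{for all distinct }u,v\in T. \tag{2}
$$

> **Algorithm 1: Phase-corrected Bell measurement**
>
> **Require:** Two copies, a block $T$, and a helper set $J$ for $T$.
>
> **Ensure:** Bits $\hat b_v$ for $v\in T$.
>
> 1. Every node applies the CNOT and Hadamard gates of Section II B.
> 2. Each $w\in J$ applies $\mathrm{diag}(1,i)$ to its first qubit. Each $v\in T$ applies $\mathrm{diag}(1,i^{-\deg_J(v)})$ to its second qubit, where $\deg_J(v)$ counts its neighbours in $J$.
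> 3. All first qubits are measured in the $X$ basis, with outcome $r\in\mathbb F_2^n$.
> 4. Each $v\in T$ measures its second qubit in the $X$ basis, with outcome $s_v$. Each $w\notin T$ measures its second qubit in the $Z$ basis, with outcome $\xi_w$.
> 5. Set $\xi_v=0$ on $T$ and $\zeta=A\xi$. Output $\hat b_v=s_v+(Ar)_v+\zeta_v+\sum_{w\in J}A_{vw}\zeta_w$.

**Lemma 1.** *On input $|\Phi_b\rangle^{\otimes 2}$, Algorithm 1 outputs $b|_T$ with certainty.*

Appendix A gives the calculation. Condition (2) consists of $\binom{|T|}2$ linear equations in $n-|T|$ unknowns, so it is typically solvable for blocks of size proportional to $\sqrt n$.

**Theorem 1.** *For large $n$, all but a fraction $2^{-n/4}$ of graphs have the following properties.*

*(i) The label of $|\Phi_b\rangle$ can be found with certainty from at most $4\sqrt n+2$ copies.*

*(ii) For every state $\rho$ and all $\varepsilon,\delta\in(0,1)$, a sparse vector $\hat{\mathbf a}$ with $\|\hat{\mathbf a}-\mathbf a\|_2\le\varepsilon$ can be found with probability at least $1-\delta$ from $\mathcal O\big(\sqrt n\,\varepsilon^{-4}\log\frac{n}{\varepsilon\delta}\big)$ copies.*

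*Both protocols use local Clifford measurements on at most two copies at a time, and their running time is polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$.*

The proof is in Appendix B. The order $\sqrt n$ in part (i) is already attainable by Refs. [12, 13]. The second copy lets us construct the measurements by Gaussian elimination.

### B. Sample complexity

Our main result limits every separable strategy, including those with non-Clifford measurements tailored to the graph.

**Theorem 2.** *Let $n\ge2$. For all but a fraction $2^{-n}$ of graphs, the following holds simultaneously for all $N$ and $m$. Given copies of $|\Phi_b\rangle$ with $b$ uniformly random, every $(N,m)$-protocol outputs $b$ with probability at most*
$$
2^{-n+30N\sqrt{2^m n\log n}} .
$$
*The mutual information between $b$ and the outcomes is at most $30N\sqrt{2^m n\log n}$.*

We prove this in Appendix D. For estimation it has the following consequence.

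**Corollary 1.** *For the graphs of Theorem 2, suppose that an $(N,m)$-protocol estimates the graph diagonal of every state to $\ell_2$ error less than $1/\sqrt2$, with probability at least $2/3$. Then*
$$
N\ge\frac1{60}\sqrt{\frac{n}{2^m\log n}}
\qquad\text{and, for every $m$,}\qquad
N\ge\log n-3\log\log n-12 .
$$

Indeed, the diagonals of distinct basis states are at distance $\sqrt2$, so such an estimate identifies $b$. Since $2/3\ge2^{-n/2}$, Theorem 2 gives $30N\sqrt{2^mn\log n}\ge n/2$, which is the first bound. Every protocol is an $(N,N)$-protocol, so also $2^NN^2\ge n/(3600\log n)$. This gives the second bound if $N\le\log n$, and otherwise that bound is immediate.

For every fixed $m\ge2$ and fixed $\varepsilon<1/\sqrt2$, the sample complexity for almost all graphs therefore lies between $\Omega(\sqrt{n/\log n})$ and $\mathcal O(\sqrt n\log n)$. The lower bound uses only inputs with $a_b=1$ for some $b$. Knowing that a dominant element exists is thus not enough to obtain the constant cost of Ref. [4].

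### C. Unlimited memory with restricted circuits

For unlimited memory, the bound becomes polynomial under restrictions on the local circuits. An *elementary operation* is a gate from a fixed finite set of one- and two-qubit gates, the preparation of an ancilla in $|0\rangle$, or a single-qubit computational-basis measurement. Classical computation and communication remain free.

**Theorem 3.** *Fix $s\ge1$. For all but a fraction $2^{1-n}$ of graphs, the following holds for LOCC protocols built from elementary operations that identify a uniformly random label from $N$ copies with probability at least $2/3$.*

*(i) If all gates are Clifford, then $N=\Omega(n^{1/4})$.*

*(ii) If each node performs at most $N^s$ operations in every run, then $N=\Omega\big((n/\log n)^{1/(s+2)}\big)$.*

The proof is in Appendix E.

## IV. The parity obstruction

We first describe a family of measurements that generalizes Bell sampling to the space $\mathcal H_k$ of $k$ copies. For $c\in\mathbb F_2^k$, let $X_v^c$ apply $X$ to qubit $v$ of each copy $j$ with $c_j=1$, and define $Z_v^c$ likewise. For a tuple $\gamma=(c_1,\dots,c_n,d_1,\dots,d_n)$ of vectors in $\mathbb F_2^k$, put
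$$
W_\gamma=\prod_v X_v^{c_v}Z_v^{d_v}.
$$

By a *code* we always mean a self-orthogonal subspace $C\subseteq\mathbb F_2^k$, so that $c\cdot d=0$ for all $c,d\in C$. A code has dimension at most $k/2$. The number $\kappa$ of codes, including $\{0\}$, is therefore at most $2^{k^2/2}$.

For a code $C$, the map $\gamma\mapsto W_\gamma$ is a representation of the abelian group $C^{2n}$. An *outcome* for $C$ is a character $E:C^{2n}\to\{\pm1\}$. The projectors
$$
\Pi_{C,E}=|C|^{-2n}\sum_{\gamma\in C^{2n}}E(\gamma)W_\gamma \tag{3}
$$
are real, have rank $2^{nk}|C|^{-2n}$, and resolve the identity. Bell sampling is the case $C=\{00,11\}$. For a subcode $C_0\subseteq C$, we write $E|_{C_0}$ for the restriction of $E$ to $C_0^{2n}$. Each $\Pi_{C_0,E_0}$ is the sum of the $\Pi_{C,E}$ with $E|_{C_0}=E_0$.

For $c\in C$, the operator $\bigotimes_{j=1}^kS_v^{c_j}$ is one of the $W_\gamma$. As $v$ and $c$ vary, the corresponding $\gamma$ generate the subgroup $\{(\mathbf c,A\mathbf c):\mathbf c\in C^n\}$. Call $E$ *compatible* with $G$ if it is trivial on this subgroup. There are $|C|^n$ compatible outcomes, and their restrictions to subcodes are again compatible.

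The eigenvalue of $\bigotimes_jS_v^{c_j}$ on $|\Phi_b\rangle^{\otimes k}$ is $(-1)^{b_v\sum_jc_j}$. Over $\mathbb F_2$ we have $\sum_jc_j=c\cdot c=0$, so this eigenvalue is always $1$. Hence
$$
\Pi_{C,E}|\Phi_b\rangle^{\otimes k}=0\quad\text{for all }b,\text{ whenever $E$ is incompatible with $G$}. \tag{4}
$$
This is where qubits differ from odd dimensions. Over $\mathbb F_p$ with $p$ odd, one can have $c\cdot c=0$ and $\sum_jc_j\neq0$. The possible outcomes then depend on $b$, which allows the readout of Ref. [8].

Mixing the compatible outcomes gives a density operator that is independent of $b$:
$$
\sigma_G=\frac1{\kappa\,2^{nk}}\sum_C\ \sum_{E\text{ compatible}}|C|^n\,\Pi_{C,E}.
$$
The next lemma says that $\sigma_G$ accounts for every large overlap with a prescribed set of test vectors.

**Lemma 2.** *Let $\mathcal V\subset\mathcal H_k$ be a set of at most $2^\Delta$ unit vectors, chosen independently of $G$. For all but a fraction $2^{-n-k}$ of graphs,*
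$$
|\langle\phi|\Phi_b^{\otimes k}\rangle|^2\le 2^{\,5k\sqrt{\Delta+3n+2k}+10k^3}\,\langle\phi|\sigma_G|\phi\rangle\qquad\text{for all }\phi\in\mathcal V\text{ and all }b. \tag{5}
$$

The proof, in Appendix C, bounds all moments of the overlap in terms of the weights $\|\Pi_{C,E}\phi\|^2$. It then uses Eq. (4) to remove the large weights that belong to incompatible outcomes. Expanding stabilizer moments over self-orthogonal codes is a standard technique [14, 15]. The form of our moment bound is inspired by global hypercontractivity [16, 17], and the removal step is a noncommutative version of the deletion method [18].

A small example already separates qubits from the case $p\equiv1\pmod 4$, where two copies always suffice [8]. Let $G$ be the five-cycle, and suppose that a separable measurement on two copies identifies $b$ with certainty. Then some product vector overlaps the state in Eq. (1) for $b=0$ and for no other $b$. Fourier inversion and rescaling give functions $g_v:\mathbb F_2^2\to\mathbb C$ with $g_v(0,0)=1$ and
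$$
\prod_vg_v\big((Ax)_v,x_v\big)=(-1)^{q(x)}\qquad\text{for all }x .
$$
Put $\alpha=\prod_vg_v(0,1)$ and $\alpha'=\prod_vg_v(1,0)$. Multiplying over the five single vertices gives $\alpha\alpha'^2=1$. Multiplying over the five nonadjacent pairs gives $\alpha^2\alpha'^2=1$, so $\alpha=1$. But $x=11111$ gives $\alpha=-1$. The five-cycle thus needs three copies. Three suffice, since the generators of each colour class of a proper colouring can be measured on one copy.

## V. Summary and outlook

We have determined, up to logarithmic factors in $n$, what the fidelity promise of BSQN is worth for typical graphs. Without it, nodes that measure boundedly many copies at a time need about $\sqrt n$ copies, and a phase-corrected Bell measurement attains this order efficiently. The cost remains unbounded with unlimited local memory, in contrast with odd prime dimensions. It also contrasts with the situation where the nodes hold one reference copy with a *known* label, in which a single Bell sample reveals $b$ [19].

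Our bounds do not match for unlimited memory. There the answer lies between $(1-o(1))\log n$ and $\mathcal O(\sqrt n)$, or between orders $n^{1/4}$ and $\sqrt n$ for Clifford protocols. The general argument stops at $\log n$ because a local vector on $k$ qubits has about $2^k$ parameters. The lower bounds are also asymptotic and concern typical graphs, whereas a bipartite graph needs only two copies. Finding an explicit family with unbounded cost remains open.

## Appendix A: Proof of Lemma 1

We follow the state $|\Phi_b\rangle^{\otimes2}$ through Algorithm 1. The $Z$ measurements commute with step 2, so we may perform them directly after step 1. They restrict Eq. (1) to $x=\xi+y$ with $y$ supported on $T$. Up to a scalar, the remaining state is
$$
\sum_{y\in\mathbb F_2^T}(-1)^{q(y)+y\cdot(b+\zeta)}\,|\zeta+Ay\rangle|y\rangle .
$$

For an integer $h\geq 0$, the number $h-2\binom h2=1-(h-1)^2$ is congruent modulo 4 to the parity of $h$. Hence, for bits $z_j$,
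$$
i^{\,z_1\oplus z_2\oplus\cdots}=(-1)^{\sum_{j<l}z_jz_l}\prod_ji^{z_j}.
$$
The first qubit of $w\in J$ holds the parity of $\zeta_w$ and the bits $A_{wv}y_v$. Its phase gate therefore contributes
$$
i^{\zeta_w}\,(-1)^{\zeta_w\sum_vA_{wv}y_v}\,(-1)^{\sum_{u<v}A_{wu}A_{wv}y_uy_v}\prod_{v\in T}i^{A_{wv}y_v}.
$$
Multiply over $w\in J$. The first factors give a global phase, the third factors cancel $(-1)^{q(y)}$ by Eq. (2), and the gates on $T$ cancel the last factors. The remaining phase is $(-1)^{y\cdot(b+\ell)}$, where $\ell_v=\zeta_v+\sum_{w\in J}A_{vw}\zeta_w$.

The amplitude of the outcomes $(r,s)$ is now proportional to $\sum_y(-1)^{y\cdot(b+\ell+Ar+s)}$. It vanishes unless $b_v=s_v+(Ar)_v+\ell_v$ for all $v\in T$. ∎

## Appendix B: Proof of Theorem 1

*Part (i).* Fix a partition of $[n]$ into $B\le\lceil2\sqrt n\rceil$ blocks $T_1,\dots,T_B$ of size at most $\lceil\sqrt n/2\rceil$. A block $T$ has a helper set if the vectors $(A_{wu}A_{wv})_{u<v\in T}$, for $w\notin T$, span $\mathbb F_2^{\binom{|T|}2}$.

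For random $G$ these vectors are independent. A nonzero linear functional of one of them is a nonzero multilinear quadratic polynomial in the uniform bits $A_{wu}$, so it vanishes with probability at most $3/4$. By a union bound, some block lacks a helper set with probability at most
$$
B\,2^{n/8+\mathcal O(\sqrt n)}\,(3/4)^{n-\mathcal O(\sqrt n)}\le2^{-n/4}
$$
for large $n$. Otherwise, Gaussian elimination finds all helper sets. One run of Algorithm 1 per block then determines $b$ from $2B\le4\sqrt n+2$ copies.

*Part (ii).* Put $\tau=\varepsilon^2/2$, and call $b$ heavy if $a_b\ge\tau$. There are at most $1/\tau$ heavy labels.

Algorithm 1 is a projective measurement. By Lemma 1, the projector for the output $b|_T$ fixes $|\Phi_b\rangle^{\otimes2}$. On $\rho^{\otimes2}$, this output therefore has probability at least $a_b^2$. Run the algorithm $M=\lceil\tau^{-2}\ln\frac{2B}{\tau\delta}\rceil$ times on each block $T_j$, and collect the outputs in a list $L_j$. With probability at least $1-\delta/2$, every $L_j$ contains the restriction of every heavy label.

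We join the lists by the prefix search of Kushilevitz and Mansour [20], using random stabilizer measurements as in Ref. [21]. Let $U_j=T_1\cup\dots\cup T_j$. For $p\in\mathbb F_2^{U_j}$,
$$
a(p):=\sum_{b:\,b|_{U_j}=p}a_b=\mathop{\mathbb E}_{x\in\mathbb F_2^{U_j}}\Big[(-1)^{p\cdot x}\,\mathrm{Tr}\Big(\rho\prod_vS_v^{x_v}\Big)\Big].
$$
Measuring a random such stabilizer on a fresh copy, by single-qubit Pauli measurements, gives an unbiased $\pm1$ estimate of every $a(p)$.

Let $K_0$ consist of the empty string. At stage $j$, estimate $a(p)$ to within $\tau/4$ for all $p\in K_{j-1}\times L_j$. Let $K_j$ consist of those $p$ whose estimate is at least $3\tau/4$, and abort if $|K_j|>2/\tau$. By Hoeffding's inequality, $\mathcal O(\tau^{-2}\log\frac{BM}{\tau\delta})$ fresh copies per stage make all estimates accurate with probability at least $1-\delta/2$.

When both events occur, every $p\in K_j$ has $a(p)\ge\tau/2$, so the search does not abort. By induction, $K_j$ contains the restriction of every heavy label. Let $\hat{\mathbf a}$ equal the final estimates on $K_B$ and zero elsewhere. Then
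$$
\|\hat{\mathbf a}-\mathbf a\|_2^2\le\frac2\tau\Big(\frac\tau4\Big)^2+\sum_{b:\,a_b<\tau}a_b^2\le\frac{9\tau}8\le\varepsilon^2 .
$$
Summing over the $B$ stages gives the stated number of copies and running time. ∎

## Appendix C: Proof of Lemma 2

For $\phi\in\mathcal H_k$, not necessarily normalized, define
$$
\begin{aligned}
f_\phi(G,b)&=2^{nk}\,|\langle\phi|\Phi_b^{\otimes k}\rangle|^2,\\
h_\phi(G)&=\sum_C\ \sum_{E\text{ compatible}}|C|^n\|\Pi_{C,E}\phi\|^2=\kappa\,2^{nk}\langle\phi|\sigma_G|\phi\rangle,\\
\nu(\phi)&=\max_{C,E}\ |C|^n\|\Pi_{C,E}\phi\|^2 .
\end{aligned}
$$
The maximum runs over all codes and all outcomes, so $\nu$ does not depend on $G$. Our goal is a tail bound for $f_\phi/h_\phi$.

### 1. Submultiplicativity

**Lemma 3.** *For $\phi\in\mathcal H_k$ and $\psi\in\mathcal H_l$, we have $\nu(\phi\otimes\psi)\le\nu(\phi)\nu(\psi)$.*

*Proof.* Fix a code $C\subseteq\mathbb F_2^k\oplus\mathbb F_2^l$ and an outcome $E$. Write $c=(c',c'')$, and correspondingly $W_\gamma=W_{\gamma'}\otimes W_{\gamma''}$. Self-orthogonality gives $c'\cdot d'=c''\cdot d''$ on $C$. Let $R$ be the radical of this symmetric bilinear form, and write $C=R\oplus D$. The form is nondegenerate on $D$, and $\Pi_{C,E}=\Pi_{R,E|_R}\Pi_{D,E|_D}$.

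We first treat $D$. The commutation form of the operators $W_{\gamma'}$, for $\gamma\in D^{2n}$, is nondegenerate. Up to phases and a unitary conjugation, they are therefore the Pauli operators on $n\dim D$ qubits. If $\chi\in\mathcal H_k$ has reduced operator $\chi_{\rm red}$ on these qubits, then
$$
\sum_{\gamma\in D^{2n}}|\langle\chi|W_{\gamma'}|\chi\rangle|^2=|D|^n\,\mathrm{Tr}(\chi_{\rm red}^2)\le|D|^n\|\chi\|^4 .
$$
The same holds for the $W_{\gamma''}$ and any $\tilde\chi\in\mathcal H_l$. Equation (3) and the Cauchy–Schwarz inequality give
$$
\|\Pi_{D,E|_D}(\chi\otimes\tilde\chi)\|^2\le|D|^{-n}\|\chi\|^2\|\tilde\chi\|^2. \tag{C1}
$$

Next, let $R'$ and $R''$ be the two projections of $R$. They are codes, and they are orthogonal to the respective projections of $C$. The projectors $\Pi_{R',E'}\otimes\Pi_{R'',E''}$ therefore commute with $W_\gamma$ for all $\gamma\in C^{2n}$.

Say that $(E',E'')$ *matches* if $E'(\gamma')E''(\gamma'')=E(\gamma)$ for all $\gamma\in R^{2n}$. The projectors of the matching pairs sum to $\Pi_{R,E|_R}$. Applying Eq. (C1) in each of their mutually orthogonal ranges yields
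$$
|C|^n\|\Pi_{C,E}(\phi\otimes\psi)\|^2\le|R|^n\sum_{(E',E'')\text{ matching}}\|\Pi_{R',E'}\phi\|^2\,\|\Pi_{R'',E''}\psi\|^2. \tag{C2}
$$

Let $R_0=\{c'':(0,c'')\in R\}$, so that $|R|=|R'||R_0|$. Let $E_0$ be the outcome for $R_0$ induced by $E$. Each $E''$ matches at most one $E'$, and it matches none unless $E''|_{R_0}=E_0$. Since $|R'|^n\|\Pi_{R',E'}\phi\|^2\le\nu(\phi)$, the right side of Eq. (C2) is at most
$$
\nu(\phi)\,|R_0|^n\|\Pi_{R_0,E_0}\psi\|^2\le\nu(\phi)\nu(\psi).\qquad∎
$$

### 2. Moments

**Lemma 4.** *For uniformly random $G$ and $b$, and every integer $t\ge1$,*
$$
\mathbb E\,f_\phi(G,b)^t\le2^{5k^2t^2}\nu(\phi)^t .
$$

*Proof.* Put $l=2kt$ and $\psi=(\phi\otimes\bar\phi)^{\otimes t}$. Since $|\Phi_b\rangle$ is real, $f_\phi^t=2^{nl/2}\langle\Phi_b^{\otimes l}|\psi\rangle$. Since the projectors (3) are real, $\nu(\bar\phi)=\nu(\phi)$, and Lemma 3 gives $\nu(\psi)\le\nu(\phi)^{2t}$.

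Index the computational basis of $\mathcal H_l$ by $y=(y_1,\dots,y_n)$ with $y_v\in\mathbb F_2^l$. The amplitude of $2^{nl/2}|\Phi_b\rangle^{\otimes l}$ at $y$ is
$$
(-1)^{\sum_{u<v}A_{uv}\,y_u\cdot y_v+\sum_vb_v\,y_v\cdot y_v}.
$$
Its mean is $1$ if the $y_v$ span a code, and $0$ otherwise. Put $|C^n\rangle=\sum_{y\in C^n}|y\rangle$. Möbius inversion on the lattice of subspaces gives
$$
\mathbb E\,2^{nl/2}|\Phi_b\rangle^{\otimes l}=\sum_{D\text{ a code}}\ \sum_{C\subseteq D}\mu(C,D)\,|C^n\rangle ,
$$
where $\mu(C,D)=(-1)^j2^{\binom j2}$ and $j=\dim D-\dim C\le l/2$.

There are at most $2^{l^2}$ terms, and $|\mu(C,D)|\le2^{l^2/8}$. The vector $|C^n\rangle$ has norm $|C|^{n/2}$ and is fixed by every $W_\gamma$ with $\gamma\in C^{2n}$. It lies in the range of the projector for the trivial outcome, so $|\langle C^n|\psi\rangle|\le\nu(\psi)^{1/2}\le\nu(\phi)^t$. The claim follows from $9l^2/8\le5k^2t^2$. ∎

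### 3. Removing incompatible outcomes

Lemma 4 involves all outcomes, whereas $h_\phi(G)$ controls only the compatible ones. We now delete the other large components. Projectors for different codes need not commute, so we must check that one deletion does not undo an earlier one.

**Lemma 5.** *For every $\phi\in\mathcal H_k$ and $\lambda>0$, there is a vector $\phi^\lambda$ such that $\nu(\phi^\lambda)\le2^{k^3/4+3}\lambda$, and $f_{\phi^\lambda}(G,b)=f_\phi(G,b)$ for all $b$ and all $G$ with $h_\phi(G)\le\lambda$.*

*Proof.* If no graph has $h_\phi(G)\le\lambda$, take $\phi^\lambda=0$. Otherwise, call a pair $(C,E)$ *protected* if $E$ is compatible with at least one such graph. Put $\beta=2^n/\kappa$ and define the weights
$$
w_\psi(C,E)=\beta^{(\dim C)/2}\,\|\Pi_{C,E}\psi\| .
$$
Every protected pair has $w_\phi\le\sqrt\lambda$.

List the codes as $C_1=\{0\},C_2,\dots,C_\kappa$ in order of nondecreasing dimension. Let $\mathcal F_i$ consist of the protected pairs together with all pairs whose code is among $C_1,\dots,C_i$. Each $\mathcal F_i$ is closed under restriction to subcodes.

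Put $\theta_i=(1+1/\kappa)^{i-1}\sqrt\lambda$. We construct vectors $\phi_i$ such that:

- $w_{\phi_i}\le\theta_i$ on $\mathcal F_i$;
- $\langle\phi_i|\Phi_b^{\otimes k}\rangle=\langle\phi|\Phi_b^{\otimes k}\rangle$ for all $b$ whenever $h_\phi(G)\le\lambda$.

The only outcome for $C_1$ is protected, so we may take $\phi_1=\phi$. Given $\phi_i$, write $C=C_{i+1}$ and set
$$
H=\{E:w_{\phi_i}(C,E)>\theta_i\},\qquad Q=\sum_{E\in H}\Pi_{C,E},\qquad\phi_{i+1}=(I-Q)\phi_i .
$$
No outcome in $H$ is protected, so Eq. (4) shows that the overlaps are preserved. All pairs with code $C$ now have weight at most $\theta_i$.

It remains to bound the new weight of a pair $(D,F)\in\mathcal F_i$. Let $C_0=C\cap D^\perp$ and $D_0=D\cap C^\perp$. Both have the same codimension $j$ in $C$ and $D$ respectively, namely the rank of the dot product on $C\times D$. If $j=0$, then $Q$ commutes with $\Pi_{D,F}$, and the weight cannot increase.

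Suppose that $j\ge1$. Then $C_0$ precedes $C$ in the list, so every outcome $E_0$ for $C_0$ satisfies
$$
\|\Pi_{C_0,E_0}\phi_i\|^2\le\theta_i^2\beta^{-\dim C_0}.
$$
Each $E\in H$ that extends $E_0$ contributes more than $\theta_i^2\beta^{-\dim C}$ to the left side. Hence at most $\beta^j$ elements of $H$ extend any given $E_0$.

For $\gamma\in C^{2n}\setminus C_0^{2n}$, the operator $W_\gamma$ anticommutes with some $W_{\tilde\gamma}$ with $\tilde\gamma\in D^{2n}$, so $\Pi_{D,F}W_\gamma\Pi_{D,F}=0$. For $\gamma\in C_0^{2n}$, it commutes with $\Pi_{D,F}$. Equation (3) therefore gives
$$
\Pi_{D,F}\,\Pi_{C,E}\,\Pi_{D,F}=4^{-nj}\,\Pi_{C_0,E|_{C_0}}\Pi_{D,F}.
$$
Summing over $E\in H$ shows that $\|\Pi_{D,F}Q\|^2=\|\Pi_{D,F}Q\Pi_{D,F}\|\le\beta^j4^{-nj}$.

The projector $\Pi_{D_0,F|_{D_0}}$ commutes with $Q$, and its range contains that of $\Pi_{D,F}$. Thus $\Pi_{D,F}Q=\Pi_{D,F}Q\,\Pi_{D_0,F|_{D_0}}$. Since $(D_0,F|_{D_0})\in\mathcal F_i$, we obtain
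$$
w_{Q\phi_i}(D,F)\le\beta^{j}2^{-nj}\,w_{\phi_i}(D_0,F|_{D_0})\le\kappa^{-j}\theta_i .
$$
The triangle inequality gives $w_{\phi_{i+1}}(D,F)\le\theta_{i+1}$, which completes the induction.

Take $\phi^\lambda=\phi_\kappa$. All its weights are at most $e\sqrt\lambda$, so $\nu(\phi^\lambda)\le\kappa^{k/2}e^2\lambda\le2^{k^3/4+3}\lambda$. ∎

### 4. The tail bound

For a unit vector $\phi$, the zero code contributes $1$ to $h_\phi(G)$, and every code contributes at most $2^{nk/2}$. Thus $1\le h_\phi(G)\le2^{k(n+k)/2}$. This range is covered by at most $k(n+k)/2+1\le2^{n+k}$ intervals $[\lambda/2,\lambda]$.

When $h_\phi(G)$ lies in such an interval, Lemma 5 gives $f_\phi/h_\phi\le2f_{\phi^\lambda}/\lambda$. The vector $\phi^\lambda$ does not depend on $G$, so Lemma 4 applies to it. Summing over the intervals,
$$
\mathbb E\,(f_\phi/h_\phi)^t\le2^{n+k}\,2^{t(5k^2t+k^3/4+4)} .
$$

Put $\Delta'=\Delta+3n+2k$, and define $K$ by
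$$
\log K=\Delta'/t+5k^2t+k^3/4+4 .
$$
Apply Markov's inequality and take a union bound over $\mathcal V$ and the $2^n$ labels. Outside a fraction $2^{\Delta+2n+k-\Delta'}=2^{-n-k}$ of graphs, we have $f_\phi\le Kh_\phi$ for all $\phi\in\mathcal V$ and all $b$. This is Eq. (5) with the factor $K\kappa$. The choice $t=\lceil\sqrt{\Delta'}/(2k)\rceil$ gives
$$
\log(K\kappa)\le\tfrac92k\sqrt{\Delta'}+\tfrac{11}2k^2+\tfrac14k^3+4\le5k\sqrt{\Delta'}+10k^3.\qquad∎
$$

## Appendix D: Proof of Theorem 2

We first extend Lemma 2 to all product vectors. Fix $k$ and put $d=2^k$. We claim that, for all but a fraction $2^{-n-k}$ of graphs, there is a density operator $\omega_k$ such that
$$
|\langle\phi|\Phi_b^{\otimes k}\rangle|^2\le2^{30k\sqrt{dn\log n}}\,\langle\phi|\omega_k|\phi\rangle\quad\text{for all product vectors $\phi$ and all $b$}. \tag{D1}
$$
If $d>n$, the factor exceeds $2^{nk}$ and the maximally mixed state will do.

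Assume $d\le n$, and put $\eta=1/(2dn)$. The unit sphere of $\mathbb C^d$ has an $\eta$-net that contains the computational basis and has at most $(3/\eta)^{2d}+d\le n^{10d}$ points. Let $\mathcal V$ consist of all $n$-fold products of net points. We apply Lemma 2 with $\Delta=10dn\log n$, for which $\Delta+3n+2k\le12dn\log n$. Denote the factor in Eq. (5) by $K_0$.

Define $\Lambda_\eta(Y)=Y+\eta\,\mathrm{Tr}(Y)\,I$ on $d\times d$ matrices. Given unit vectors $\phi_v$, choose net points $\psi_v$ within distance $\eta$ of them. The corresponding projectors differ by at most $\eta$ in operator norm, so
$$
|\phi_v\rangle\langle\phi_v|\le\Lambda_\eta(|\psi_v\rangle\langle\psi_v|)\le\Lambda_{2\eta}(|\phi_v\rangle\langle\phi_v|).
$$
Take the tensor product over $v$. The middle operator becomes a nonnegative combination of projectors onto vectors of $\mathcal V$, and Eq. (5) applies to each term. Since $\Lambda_{2\eta}$ is self-adjoint,
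$$
|\langle\phi|\Phi_b^{\otimes k}\rangle|^2\le K_0\,\langle\phi|\Lambda_{2\eta}^{\otimes n}(\sigma_G)|\phi\rangle .
$$
The map $\Lambda_{2\eta}$ is completely positive, so $\Lambda_{2\eta}^{\otimes n}(\sigma_G)$ is positive. Its trace is $(1+1/n)^n\le e$. Let $\omega_k$ be its normalization. Using $k^2\le\frac98d\le\frac98\sqrt{dn}$, we find
$$
\log(eK_0)\le5k\sqrt{12\,dn\log n}+10k^3+\log e\le30k\sqrt{dn\log n},
$$
which proves Eq. (D1).

Summing the exceptional fractions over $k\ge1$ shows that Eq. (D1) holds for every $k$ outside a fraction $2^{-n}$ of graphs. Fix such a graph and an $(N,m)$-protocol. Let $P_b$ be the distribution of the full transcript on input $|\Phi_b\rangle$. Let $P_*$ be its distribution when each batch of size $k$ is replaced by $\omega_k$.

By linearity, Eq. (D1) extends to every separable effect. Multiplying the conditional probabilities along a transcript gives
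$$
P_b\le2^{\Gamma}P_*,\qquad\Gamma=30N\sqrt{2^mn\log n}.
$$
Since $P_*$ does not depend on $b$, the success probability is at most
$$
2^{-n}\sum_b2^\Gamma P_*(\text{output}=b)\le2^{-n+\Gamma}.
$$
The mutual information is at most the average relative entropy $\mathbb E_b\,D(P_b\|P_*)$, which is at most $\Gamma$. ∎

## Appendix E: Proof of Theorem 3

Let every node finish by measuring all its qubits in the computational basis. This does not affect the output. The effect of a complete run is then a nonnegative multiple of a projector onto a product vector. Its factor at node $v$ is determined by that node's list of operations and outcomes.

Suppose that all these product vectors lie in a set of size $2^\Delta$ that does not depend on $G$. Summing Eq. (5) over the runs, with $k=N$, bounds the success probability by $2^{-n}$ times the factor in that equation. Success probability $2/3$ therefore requires
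$$
5N\sqrt{\Delta+3n+2N}+10N^3\ge n-1. \tag{E1}
$$

In case (i), each factor is an $N$-qubit stabilizer state. There are $2^N\prod_{j=1}^N(2^j+1)\le2^{3N^2}$ of these, so we may take $\Delta=3nN^2$. Equation (E1) gives $N=\Omega(n^{1/4})$.

In case (ii), a node acts on at most $2N^s$ qubits, and its list can be written with $\mathcal O(N^s\log 2N)$ bits. Thus $\Delta=\mathcal O(nN^s\log2N)$. Equation (E1) gives $N^{s+2}\log2N=\Omega(n)$, which implies the stated bound.

In each case, the exceptional fractions $2^{-n-N}$ sum over $N$ to $2^{-n}$. ∎

## References

[1] M. Hein, J. Eisert and H. J. Briegel, Phys. Rev. A **69**, 062311 (2004).

[2] Z. J. Wang *et al.*, *Efficient graph-diagonal characterization of noisy states distributed over quantum networks via Bell sampling*, arXiv:2512.06650.

[3] A. Montanaro, *Learning stabilizer states by Bell sampling*, arXiv:1707.04012.

[4] M. Moreno, D. Elkouss and A. Soeda, *Optimal characterization of graph-diagonal states for quantum networks*, arXiv:2612.13352.

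[5] C. H. Bennett *et al.*, Phys. Rev. A **59**, 1070 (1999).

[6] J. Walgate, A. J. Short, L. Hardy and V. Vedral, Phys. Rev. Lett. **85**, 4972 (2000).

[7] M. Banik *et al.*, Phys. Rev. Lett. **126**, 210505 (2021).

[8] M.-S. Li, Y.-L. Wang and Z.-J. Zheng, *Power and limits of collective local measurements in multicopy state discrimination*, arXiv:2609.07233.

[9] M. Hayashi, D. Markham, M. Murao, M. Owari and S. Virmani, Phys. Rev. Lett. **96**, 040501 (2006).

[10] D. Markham, A. Miyake and S. Virmani, *Entanglement and local information access for graph states*, arXiv:quant-ph/0609102.

[11] S. Ghosh, D. Hangleiter and J. Helsen, PRX Quantum **6**, 040344 (2025).

[12] C. Li, Y. Wu, Z. Li and H. Zhu, *Optimal verification of graph states with minimal measurement settings*, arXiv:2612.17315.

[13] R. Ascoli, B. Frederickson, S. Frederickson, C. McFarland and L. Post, *Almost all graphs are vertex-minor universal*, arXiv:2602.09049.

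[14] G. Nebe, E. M. Rains and N. J. A. Sloane, Des. Codes Cryptogr. **24**, 99 (2001).

[15] D. Gross, S. Nezami and M. Walter, Commun. Math. Phys. **385**, 1325 (2021).

[16] P. Keevash, N. Lifshitz, E. Long and D. Minzer, *Global hypercontractivity and its applications*, arXiv:2103.04604.

[17] D. Ellis, G. Kindler and N. Lifshitz, *An analogue of Bonami's lemma for functions on spaces of linear maps, and 2-2 games*, Proc. STOC (2023).

[18] S. Janson and A. Ruciński, Combinatorica **24**, 615 (2004).

[19] S. Bandyopadhyay, S. Halder and M. Nathanson, Phys. Rev. A **97**, 022314 (2018).

[20] E. Kushilevitz and Y. Mansour, SIAM J. Comput. **22**, 1331 (1993).

[21] S. T. Flammia and Y.-K. Liu, Phys. Rev. Lett. **106**, 230501 (2011).
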